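\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cross}{cr}

\title{A Short Proof that Noisy Order Predictions\\ Solve NP-hard Permutation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a predictor reports the relative order of any two elements in an optimal solution of a permutation problem, each answer being independently correct with probability at least $1/2+\epsilon$. Bampis, Escoffier, Fotakis, Patsilinakos and Xefteris (ICML 2025) proved that $O(n\log n)$ such predictions suffice to solve every decomposable or $c$-local problem in polynomial time with high probability. Their proof rests on the noisy sorting theorems of Braverman and Mossel. We give a short proof, valid for every $\epsilon>0$, whose only outside ingredient is the Hoeffding--Azuma inequality. It keeps a small family of candidates for the prefixes of the optimal solution and prunes it by majority votes. As a by-product, the degree of the running time no longer depends on $\epsilon$.
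\end{abstract}

\section{Introduction}

A \emph{learning-augmented} algorithm receives, along with its input, unreliable advice from a predictor. The framework was developed for online problems~\cite{LV} and has since been applied to NP-hard ones, where advice slightly better than a coin toss can improve approximation ratios~\cite{CDGLP} and exponential running times~\cite{BDS}.

Bampis et al.~\cite{BEFPX} showed that such advice can even give exact polynomial-time algorithms. They consider problems whose solutions are orderings of $n$ elements. A prediction query asks which of two elements comes first in a fixed optimal solution. The answer is correct with probability at least $1/2+\epsilon$, independently for different pairs, and asking again gives the same answer. Their theorem covers \emph{decomposable} problems, such as Maximum Acyclic Subgraph and Minimum Linear Arrangement, and \emph{$c$-local} problems, such as TSP (see Section~\ref{sec:dec} for the definitions).

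\begin{theorem}[\cite{BEFPX}]\label{thm:main}
Let $P$ be a decomposable or $c$-local permutation problem, and fix $0<\epsilon<1/2$ and $\alpha>0$. There is a polynomial-time algorithm that asks $O(n\log n)$ prediction queries and returns an optimal solution of $P$ with probability at least $1-n^{-\alpha}$.
\end{theorem}

The proof in~\cite{BEFPX} first locates every element to within $O(\log n)$ positions, and then runs one of two dynamic programs. The first step carries the difficulty, and it is quoted from Braverman and Mossel~\cite{BM}. They study an ordering that agrees with as many predictions as possible. They show that it is close to the hidden ordering on average, and then pointwise, by a bootstrap and a covering argument. They compute it in time $n^{O((\alpha+1)\epsilon^{-4})}$ by inserting the elements in random order, using a backtracking tree search and a further dynamic program for each insertion.

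The later sorting algorithms of Klein et al.~\cite{KPSW} and Geissmann et al.~\cite{GLLP} are faster, but they do not cover small $\epsilon$. The latter needs error probabilities below $1/11$, or below $1/4$ when they are all equal. A recent extension of~\cite{BEFPX} to parallel machines~\cite{BEFMX} again appeals to~\cite{BM}.

In this paper we prove Theorem~\ref{thm:main} from scratch, without sorting. A dynamic program only needs a small family of sets that includes every prefix of the optimal solution. We build such a family one element at a time, and keep it small by a single rule: when two candidate sets disagree on many pairs, the predictions on those pairs vote, and the loser is discarded. One union bound shows that a true prefix never loses, and this replaces the whole analysis of the best-agreeing ordering. The algorithm is deterministic, one dynamic program serves both classes of problems, and the degree of the running time is independent of $\epsilon$ and $\alpha$ (the constant factor is not).

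To our knowledge, the pruning rule and its analysis are new, although pairwise elimination of hypotheses is familiar from Scheff\'e tournaments~\cite{DL}. The other ingredients are adapted from earlier work. Inserting elements one by one with a noisy search follows~\cite{BM}, and search guarantees like Lemma~\ref{lem:search} appear in~\cite{BM,GLLP}. Our search is a form of probabilistic bisection~\cite{Hor,BZ}, with the cautious updates and the median of the queried positions used by Karp and Kleinberg~\cite{KK}. The sets that we call near-prefixes were counted, more sharply than in Lemma~\ref{lem:count}, by Fomin and Pilipczuk~\cite{FP} in their work on the cutwidth of tournaments. The dynamic program is that of Bellman, Held and Karp~\cite{Bel,HK}, restricted to a family of sets as in~\cite{FP,BEFMX}.

\section{Background and Overview}\label{sec:prelim}

\subsection{Definitions}

An instance of a permutation problem has a set $A=\{a_1,\dots,a_n\}$ of elements and an objective $f$ defined on the orderings of $A$. Changing signs if necessary, we assume that $f$ is minimized, with value $+\infty$ on infeasible orderings. Fix an optimal ordering $\sigma^*$, and write $u\prec v$ if $u$ comes before $v$ in $\sigma^*$.

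\begin{definition}
The \emph{predictions} are random variables $q(u,v)=-q(v,u)\in\{-1,1\}$, independent for different pairs $\{u,v\}$, such that $\Pr[q(u,v)=1]\ge 1/2+\epsilon$ whenever $u\prec v$. A \emph{query} reveals one of them.
\end{definition}

Thus $\mathbb E\,q(u,v)\ge2\epsilon$ when $u\prec v$, and this expectation may vary from pair to pair. Decreasing $\epsilon$ if necessary, we take it to be rational. For disjoint sets $X,Y$, let $q(X,Y)=\sum_{u\in X,\,v\in Y}q(u,v)$.

For $B\subseteq A$, the \emph{rank} $\rk_B(v)\in\{1,\dots,|B|\}$ is the position of $v\in B$ when $B$ is ordered by~$\prec$. The \emph{prefixes} of $B$ are the sets $T_i=\{v\in B:\rk_B(v)\le i\}$, for $0\le i\le|B|$.

We use the Hoeffding--Azuma inequality in the following form (see~\cite{McD}). Let $Z_1,\dots,Z_N$ be random variables with $|Z_s|\le b$, adapted to a filtration, and let $E_s$ be the conditional expectation of $Z_s$ given the past. Then, for $t>0$,
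\begin{equation}\label{eq:azuma}
\Pr\Big[\sum_{s=1}^N(E_s-Z_s)\ge t\Big]\le e^{-t^2/(2b^2N)}.
\end{equation}

\subsection{Framework Overview}

Throughout the paper, let
\[
k=\lceil 32(\alpha+1)\epsilon^{-2}\ln n\rceil .
\]
Since $\sqrt k\ln k=o(\ln n)$, we may assume that $n\ge2$ and $k^{2\sqrt k}\le n$. The finitely many other values of $n$ are handled by exhaustive search.

Think of a set $S$ as the claim that its elements come before all the others. Two such claims $S$ and $S'$ contradict each other exactly on the pairs in $(S\setminus S')\times(S'\setminus S)$.

\begin{definition}
Let $\cross(S,S')=|S\setminus S'|\cdot|S'\setminus S|$. We say that $S$ \emph{beats} $S'$ if $q(S\setminus S',S'\setminus S)>0$. A set $S\subseteq B$ is a \emph{near-prefix} of $B$ if $\cross(S,T)<k$ for every prefix $T$ of $B$. A family of sets is \emph{good for $B$} if it contains all the prefixes of $B$ and consists of near-prefixes of $B$.
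\end{definition}

Two sets cannot beat each other. If $T$ is a prefix and $\cross(S,T)\ge k$, then $T$ is right about every disputed pair, so it beats $S$ with high probability. Suppose that a family of polynomial size contains all the prefixes, and that we hold a vote between any two members with $\cross\ge k$. We then expect the prefixes to survive and to eliminate everything except near-prefixes. There are few near-prefixes, so the family is small again, and we can add another element and repeat.

Section~\ref{sec:proof} carries out this plan with $O(n\log n)$ queries. First we check that such a family is all that is needed.

\section{Decomposability and $c$-locality}\label{sec:dec}

We recall the two properties from~\cite{BEFPX}. As in the dynamic programs of that paper, $c$ is a constant and the functions $g$ and $\mathit{cost}$ below can be evaluated in polynomial time.

A \emph{partial solution} is a sequence $p$ of distinct elements, and $px$ denotes $p$ followed by a new element $x$. Under either property we give $p$ a \emph{state} and a \emph{value} $V(p)$. The value is $0$ for the empty sequence and $f(p)$ for a complete one, and it satisfies:
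\begin{equation}\label{eq:exchange}
\text{if $p,p'$ have the same state and $V(p)\le V(p')$, then the same holds for $px,p'x$.}
\end{equation}

\subsection{Decomposition property}

For an ordering $\sigma$, let $\sigma(i,j)$ be its subsequence in positions $i,\dots,j$, and let $S(i,j)$ be the set of these elements.

\begin{definition}
A problem is \emph{decomposable} if there are functions $g$ and $h$ such that, writing $g_\sigma(i,j)=g\big(i,j,S(1,i-1),S(j+1,n),\sigma(i,j)\big)$, every ordering $\sigma$ satisfies $f(\sigma)=g_\sigma(1,n)$ and, for all $i<s<j$,
\[
g_\sigma(i,j)=g_\sigma(i,s)+g_\sigma(s+1,j)+h\big(S(1,i-1),S(j+1,n),S(i,s),S(s+1,j)\big).
\]
\end{definition}

The state of $p$ is its set of elements. For nonempty $p$, let $V(p)=g_\sigma(1,|p|)$, which is the same for all completions $\sigma$ of $p$. If $|p|\le1$, the state determines $p$. If $|p|\ge2$, the identity with $(i,s,j)=(1,|p|,|p|+1)$ shows that $V(px)$ is $V(p)$ plus a term determined by $x$ and the state of $p$. In both cases~\eqref{eq:exchange} follows.

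\subsection{$c$-locality}

\begin{definition}
A problem is \emph{$c$-local} if $f(\sigma)=\sum_{i=1}^n \mathit{cost}\big(\sigma(\max\{1,i-c\},i)\big)$ for some function $\mathit{cost}$.
\end{definition}

The state of $p$ is its set of elements together with the sequence of its last $\min\{c,|p|\}$ entries, and $V(p)$ is the sum of the first $|p|$ terms. The next term is determined by $x$ and the state of $p$, which gives~\eqref{eq:exchange}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Lemma~\ref{lem:dp} reduces the theorem to finding a small family that contains all the prefixes. Lemma~\ref{lem:count} counts near-prefixes, Lemma~\ref{lem:search} locates a new element, and Lemma~\ref{lem:family} builds the family.

\begin{lemma}\label{lem:dp}
Given a family $\mathcal F$ that contains all the prefixes of $A$, a decomposable or $c$-local problem can be solved in time polynomial in $|\mathcal F|$ and the size of the instance.
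\end{lemma}

\begin{proof}
Start with the empty sequence. For $j=1,\dots,n$, extend each stored sequence of length $j-1$ by one element, in every way that gives a set in $\mathcal F$, and store one sequence of least value for each state reached. There are at most $|\mathcal F|\,n^c$ states, with $c=0$ in the decomposable case. By~\eqref{eq:exchange} and induction on $j$, some stored sequence has the state of $\sigma^*(1,j)$ and no greater value. So the best stored sequence of length $n$ is optimal.
\end{proof}

\begin{lemma}\label{lem:count}
Let $B\subseteq A$.
\begin{enumerate}
\item[(a)] If $S$ is a near-prefix of $B$, then $\rk_B(v)<|S|+k$ for $v\in S$, and $\rk_B(v)>|S|-k+1$ for $v\in B\setminus S$.
\item[(b)] $B$ has at most $n(n+1)$ near-prefixes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $i=|S|$ and $j=\rk_B(v)$. If $v\in S$, then $v\in S\setminus T_{j-1}$ and $|T_{j-1}\setminus S|\ge(j-1)-(i-1)$, so $j-i<k$. If $v\notin S$, then $v\in T_j\setminus S$ and $|S\setminus T_j|\ge i-(j-1)$, so $i-j+1<k$.

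(b) A near-prefix $S$ of size $i$ is determined by $S\setminus T_i$ and $T_i\setminus S$. These two sets have the same size, which is less than $\sqrt k$ because $\cross(S,T_i)<k$. By (a), each lies in a set of at most $k-1$ elements that depends only on $i$. So there are at most $k^{2\sqrt k}\le n$ near-prefixes of each size.
\end{proof}

The next lemma is needed only to save queries.

\begin{lemma}\label{lem:search}
Fix $B\subseteq A$, a good family $\mathcal F$ for $B$, and $x\in A\setminus B$. Let $r=|\{v\in B:v\prec x\}|$. In polynomial time, and with at most $k$ queries of the form $q(v,x)$ with $v\in B$, one can compute an integer $\hat r$ such that $\Pr[\,|\hat r-r|>3k\,]\le e^{-\epsilon^2k/8}$.
\end{lemma}

\begin{proof}
Let $m=|B|$. If $m<k$, return $0$. Otherwise let $\rho(v)$ be the least size of a member of $\mathcal F$ containing $v$. Since $\mathcal F$ is good, Lemma~\ref{lem:count}(a) gives $\rk_B(v)-k<\rho(v)\le\rk_B(v)$. Put $\eta=\epsilon/4$, start with weights $w_0=\dots=w_{m+1}=1$, and perform $k$ rounds as follows.
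\begin{enumerate}
\item Choose a weighted median $\mu\in\{0,\dots,m+1\}$. The total weights $W_<$ and $W_>$ of the indices below and above $\mu$ then satisfy $|W_<-W_>|\le w_\mu$. Put $d_j=-1$ for $j<\mu$, $d_j=1$ for $j>\mu$, and $d_\mu=(W_<-W_>)/w_\mu$. Thus $|d_j|\le1$ and $\sum_jw_jd_j=0$.
\item If $\mu=0$ put $\xi=1$, and if $\mu=m+1$ put $\xi=-1$. Otherwise put $\xi=q(v,x)$ for some $v\in B$ not used before with $|\rho(v)-\mu|\le2k$. Such a $v$ exists because at least $k$ elements have rank within $k$ of $\mu$. Note that $|\rk_B(v)-\mu|<3k$.
\item Multiply each $w_j$ by $1+\eta\xi d_j$. This preserves the total weight.
\end{enumerate}
Return a median $\hat r$ of the $k$ indices $\mu$. As $w_\mu d_\mu=W_<-W_>$, each round multiplies a common denominator of the weights by a constant, so the arithmetic takes polynomial time.

We follow the weights of the two indices $r^-=\max\{0,r-3k\}$ and $r^+=\min\{m+1,r+3k\}$. Write $\Delta=d_{r^-}+d_{r^+}$, and let $Z_s\in[-2,2]$ be the value of $\xi\Delta$ in round $s$. The final weights are at most $m+2\le n^2$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence
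\[
4\ln n\ \ge\ \ln w_{r^-}+\ln w_{r^+}\ \ge\ \eta\sum_sZ_s-2\eta^2k ,
\]
so we always have $\sum_sZ_s\le16\epsilon^{-1}\ln n+\epsilon k/2\le\epsilon k$.

Now condition on the rounds before round $s$, and let $E_s$ be the conditional mean of $Z_s$. This fixes $\mu$, $\Delta$ and $v$, and leaves the distribution of $q(v,x)$ unchanged.
\begin{itemize}
\item If $r^-<\mu<r^+$, then $\Delta=0$.
\item If $\mu\le r^-$, then $\mu=0$ or $v\prec x$, so $\xi$ has mean at least $2\epsilon$. Here $\Delta\ge0$, and $\Delta=2$ if $\mu<r^-$.
\item If $\mu\ge r^+$, then $\mu=m+1$ or $x\prec v$, so $\xi$ has mean at most $-2\epsilon$. Here $\Delta\le0$, and $\Delta=-2$ if $\mu>r^+$.
\end{itemize}
Thus $E_s\ge0$ in every round, and $E_s\ge4\epsilon$ when $\mu\notin[r^-,r^+]$. If $|\hat r-r|>3k$, then at least half of the rounds are of the latter kind, so $\sum_s(E_s-Z_s)\ge2\epsilon k-\epsilon k=\epsilon k$. By~\eqref{eq:azuma}, this has probability at most $e^{-\epsilon^2k/8}$.
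\end{proof}

\begin{lemma}\label{lem:family}
There is a polynomial-time algorithm that asks at most $25kn$ queries and, with probability at least $1-n^{-\alpha}$, returns a good family for $A$.
\end{lemma}

\begin{proof}
Let $A_m=\{a_1,\dots,a_m\}$ and $\mathcal F_0=\{\emptyset\}$. For $m=1,\dots,n$, do the following, storing all answers so that no pair is queried twice.
\begin{enumerate}
\item \emph{Locate.} Run the search of Lemma~\ref{lem:search} on $A_{m-1}$, $\mathcal F_{m-1}$ and $a_m$ to get $\hat r$. (If $\mathcal F_{m-1}$ is not good, the search may be impossible to carry out; in that case put $\hat r=0$.)
\item \emph{Extend.} Form the family
\[
\mathcal G_m=\{S: S\in\mathcal F_{m-1},\ |S|\le\hat r+3k\}\ \cup\ \{S\cup\{a_m\}:S\in\mathcal F_{m-1},\ |S|\ge\hat r-3k\}.
\]
\item \emph{Prune.} Let $\mathcal F_m$ consist of the sets $S\in\mathcal G_m$ that beat every $S'\in\mathcal G_m$ with $\cross(S,S')\ge k$.
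\end{enumerate}
The output is $\mathcal F_n$.

\medskip\noindent\textbf{Probability.}
Let $r$ be the number of elements of $A_{m-1}$ that precede $a_m$. We claim that, with probability at least $1-n^{-\alpha}$, the following hold for every $m$.
\begin{enumerate}
\item[(i)] If $\mathcal F_{m-1}$ is good for $A_{m-1}$, then $|\hat r-r|\le3k$.
\item[(ii)] Every prefix $T$ of $A_m$ beats every $S\subseteq A_m$ such that $\cross(S,T)\ge k$ and $S\setminus\{a_m\}$ is a near-prefix of $A_{m-1}$.
\end{enumerate}
The family $\mathcal F_{m-1}$ depends only on predictions inside $A_{m-1}$, so it is independent of those involving $a_m$. By Lemma~\ref{lem:search}, (i) fails for a given $m$ with probability at most $e^{-\epsilon^2k/8}$.

The triples $(m,S,T)$ in (ii) do not depend on the predictions. By Lemma~\ref{lem:count}(b), there are at most $n\cdot2n(n+1)\cdot(n+1)\le8n^4$ of them. For each one, $q(T\setminus S,S\setminus T)$ is a sum of $N\ge k$ independent signs, and each sign has mean at least $2\epsilon$ because $T$ is a prefix. By~\eqref{eq:azuma} with $t=2\epsilon N$, the sum is nonpositive with probability at most $e^{-2\epsilon^2k}$. The total failure probability is therefore at most
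\[
ne^{-\epsilon^2k/8}+8n^4e^{-2\epsilon^2k}\ \le\ n^{1-4(\alpha+1)}+8n^{4-64(\alpha+1)}\ \le\ n^{-\alpha}.
\]
Assume from now on that (i) and (ii) hold.

\medskip\noindent\textbf{Correctness.}
We show by induction that $\mathcal F_m$ is good for $A_m$; this is clear for $m=0$. Let $T_i$ denote the prefixes of $A_{m-1}$. The prefixes of $A_m$ are the sets $T_i$ with $i\le r$ and $T_i\cup\{a_m\}$ with $i\ge r$. By (i), they all belong to $\mathcal G_m$. By (ii), each prefix $T$ of $A_m$ beats every $S\in\mathcal G_m$ with $\cross(S,T)\ge k$. So $T$ is kept, and every such $S$ is discarded. This says exactly that $\mathcal F_m$ is good.

\medskip\noindent\textbf{Queries.}
Let $S\in\mathcal G_m$, and take ranks in $A_m$. Every element of $S$ has rank at most $|S|+6k$, and every element outside $S$ has rank at least $|S|-6k$. For $a_m$, whose rank is $r+1$, this follows from (i) and the definition of $\mathcal G_m$. For the other elements it follows from Lemma~\ref{lem:count}(a), since adding $a_m$ changes ranks and sizes by at most one.

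If a pair $u\prec v$ is queried in a vote, then one of the two competing sets contains $v$ but not $u$. So the ranks of $u$ and $v$ in $A_m$ differ by at most $12k$. Write the pair as $\{a_i,a_j\}$ with $i<j\le m$. Deleting other elements cannot increase a difference of ranks, so their ranks in $A_j$ also differ by at most $12k$. For each $j$, at most $24k$ indices $i<j$ have this property. Hence all the votes together query at most $24kn$ pairs, and the searches query at most $kn$ more.

\medskip\noindent\textbf{Time.}
By Lemma~\ref{lem:count}(b), $|\mathcal F_m|\le n(n+1)$. So each pruning step holds $O(n^4)$ votes, each on at most $n^2$ pairs. To make the bounds on time and queries unconditional, stop with failure if some $\mathcal F_m$ has more than $n(n+1)$ members or if the query budget would be exceeded. Under (i) and (ii), this never happens.
\end{proof}

To prove Theorem~\ref{thm:main}, run the algorithm of Lemma~\ref{lem:family} and pass its output, which has at most $n(n+1)$ members, to Lemma~\ref{lem:dp}. If either step gives no output, return any ordering. This takes polynomial time, of a degree independent of $\epsilon$ and $\alpha$. It asks at most $25kn=O(n\log n)$ queries, and it finds an optimal solution with probability at least $1-n^{-\alpha}$. \qed

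\section{About position enhancement}

The reduction in~\cite{BEFPX} applies to every problem that becomes easy once it is \emph{$O(\log n)$-position enhanced}, meaning that the position of each element in an optimal solution is known to within $O(\log n)$. We did not need such an ordering, but a good family provides one.

\begin{proposition}
From a good family $\mathcal F$ for $A$, one can compute in polynomial time an ordering $(v_1,\dots,v_n)$ of $A$ such that $|\rk_A(v_j)-j|<k$ for all $j$.
\end{proposition}

\begin{proof}
Find by graph search a chain $S_0\subset S_1\subset\dots\subset S_n$ in $\mathcal F$ with $|S_j|=j$. One exists because the prefixes form such a chain. Let $v_j$ be the element of $S_j\setminus S_{j-1}$, and apply Lemma~\ref{lem:count}(a) to $S_j$ and to $S_{j-1}$.
\end{proof}

Lemma~\ref{lem:family} can therefore replace~\cite{BM} in that reduction as well. It does not compute the ordering that agrees with the most predictions, which is a further result of~\cite{BM} that Theorem~\ref{thm:main} does not require.

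\end{document}
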